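\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\tmax}{\tau_{\mathrm{max}}}
\newcommand{\RCUCB}{\texttt{RCUCB}}

\title{A Short Regret Analysis for Multi-Armed Bandits\\ with Censored Consumption of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the bandit problem of Bengs and H\"ullermeier, in which an arm is pulled under a resource limit and yields a reward only if it stays within that limit. Their main theorem bounds the regret of the \RCUCB{} algorithm by a term of UCB type minus a correction, which they derive from a lower bound on the algorithm's exploration. We give a short proof of this theorem, with all of its constants, that needs no lower bound on exploration. Counting sub-optimal pulls by sample size saves $\alpha\log(T)/12$ pulls of every sub-optimal pair relative to the UCB term, whereas the correction never exceeds $\alpha\log(T)/72$. The only result used without proof is Hoeffding's maximal inequality. The argument also removes the probabilistic weight and the restriction on the horizon from the theorem.
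\end{abstract}

\section{Introduction}\label{sec_intro}

In a \emph{multi-armed bandit} (MAB) problem, a learner chooses repeatedly among actions of unknown quality and sees only the outcomes of its own choices. A standard strategy is to take the action with the largest \emph{upper confidence bound} (UCB) \cite{auer2002}, and this principle has been carried over to many kinds of feedback \cite{lattimore2020}.

Bengs and H\"ullermeier \cite{bengs2023} apply it to actions that consume resources. Their leading example is algorithm selection: the learner picks a solver together with a time limit, and a run that times out returns nothing. For a finite set of limits they propose the Resource-censored Upper Confidence Bound (\RCUCB) algorithm. Their main result \cite[Theorem~1]{bengs2023} is a regret bound with an unusual feature, namely a negative term of logarithmic order.

The proof in \cite{bengs2023} follows the shape of this bound. It writes the number of pulls of an arm/resource-limit pair as the difference of two counters, and bounds the first from above and the second from below. Most of the work lies in the lower bound, which involves two implicitly defined waiting times and an iteration over all competing pairs.

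In this paper, we show that neither the decomposition nor the lower bound is needed. The denominator of the negative term looks as though it could be small, but it is always at least $36$. The term is therefore covered by a small improvement of the leading constant, which a direct count of the pulls provides.

We recall the problem in Section~\ref{sec_problem}. In Section~\ref{sec_finite}, we express the index of \RCUCB{} through two i.i.d.\ sequences, state a counting bound for such sequences, and arrive at the regret bound. Section~\ref{sec_related} discusses the origin of the techniques, and Section~\ref{sec_conclusion} concludes. A list of symbols and the complete proofs are in the supplementary material.

\section{The Bandit Problem}\label{sec_problem}

The setting and the notation are those of \cite{bengs2023}.

\paragraph{Arms.} There are $n$ arms, indexed by $[n]=\{1,\ldots,n\}$. Arm $i$ has an i.i.d.\ sequence of draws $(R_{i,t},C_{i,t})_{t\in\N}$ in $[0,1]\times\R_+$, consisting of a reward and a consumption of resources. The two coordinates may be dependent.

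\paragraph{Learner and feedback.} Let $\M$ be a finite set of positive resource limits with largest element $\tmax$. In round $t\in[T]$ the learner chooses $(I_t,\tau_t)\in[n]\times\M$. If $C_{I_t,t}\le\tau_t$, it sees $(R_{I_t,t},C_{I_t,t})$. Otherwise, it learns only that the limit was exceeded. The draws of round $t$ are independent of the \emph{history}, by which we mean all earlier draws and all choices up to and including round $t$.

\paragraph{Profit and loss account.} Given an increasing cost function $c:\R_+\to[0,1]$ and an increasing penalty function $\lambda:\M\to\R_+$, the \emph{penalized expected gain} of a pair is
\[
\nu_{i,\tau}=g_{i,\tau}-\lambda(\tau)\,p_{i,\tau},
\qquad
g_{i,\tau}=\E\big((R_{i,1}-c(C_{i,1}))\IND{C_{i,1}\le\tau}\big),
\qquad
p_{i,\tau}=\Prob(C_{i,1}>\tau).
\]

\paragraph{Quality of a learner.} Let $(i^*,\tau^*)$ be a pair with the largest penalized expected gain $\nu^*$, and let $\Delta_{i,\tau}=\nu^*-\nu_{i,\tau}$. The cumulative regret is $\mathcal R_T=\sum_{t=1}^T\E\,\Delta_{I_t,\tau_t}$. Since $\nu_{i,\tau}$ is the mean of a variable with values in $[-1,1]\cup\{-\lambda(\tau)\}$, every pair satisfies
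\begin{equation}\label{eq_gap}
0\le\Delta_{i,\tau}\le 1+\max\{1,\lambda(\tau)\}.
\end{equation}

\section{Finite Number of Resource Limits}\label{sec_finite}

Throughout, we fix $\alpha>1$ and $T\in\N$, and abbreviate
\[
w=\alpha\log(T),\qquad
C_\alpha=\frac{8}{\log\left(\frac{\alpha+1}{2}\right)}\left(\frac{\alpha+1}{\alpha-1}\right)^2 .
\]
Sums over pairs range over the sub-optimal ones, i.e., those with $\Delta_{i,\tau}>0$. If $T_{i,\tau}$ denotes the number of rounds in $[T]$ in which $(i,\tau)$ is chosen, then
\begin{equation}\label{eq_decomp}
\mathcal R_T=\sum\nolimits_{(i,\tau)}\Delta_{i,\tau}\,\E(T_{i,\tau}).
\end{equation}

\subsection{Penalized Expected Gain Estimates}\label{sec_estimates}

Let $N_{i,\tau}(t)=\sum_{s<t}\IND{I_s=i,\,\tau_s\ge\tau}$, so that $N_{i,0}(t)$ counts all pulls of arm $i$ before round $t$. The estimates and confidence lengths of \cite{bengs2023} are
\begin{align}
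\hat\nu_{i,\tau}(t)&=\frac{1}{N_{i,\tau}(t)}\sum_{\substack{s<t:\ I_s=i,\\ \tau_s\ge\tau}}(R_{i,s}-c(C_{i,s}))\IND{C_{i,s}\le\tau}
-\frac{\lambda(\tau)}{N_{i,0}(t)}\sum_{s<t:\ I_s=i}\IND{C_{i,s}>\tau},\label{eq_estimate}\\
\mathfrak c_{i,\tau}(t;\alpha)&=\sqrt{\frac{2\alpha\log(t)}{N_{i,\tau}(t)}}+\lambda(\tau)\sqrt{\frac{2\alpha\log(t)}{N_{i,0}(t)}}.\label{eq_length}
\end{align}
We call $U_{i,\tau}(t)=\hat\nu_{i,\tau}(t)+\mathfrak c_{i,\tau}(t;\alpha)$ the \emph{index} of the pair. For a sequence $Z=(Z_1,Z_2,\ldots)$, put
\[
B_Z(s,t)=\frac{Z_1+\cdots+Z_s}{s}+\sqrt{\frac{2\alpha\log(t)}{s}} .
\]
With a pair $(i,\tau)$ we associate two sequences, each listed in the order of the rounds:
\begin{itemize}
\item $X$ consists of the values $(R_{i,t}-c(C_{i,t}))\IND{C_{i,t}\le\tau}-g_{i,\tau}$ from the rounds with $I_t=i$ and $\tau_t\ge\tau$;
\item $Y$ consists of the values $p_{i,\tau}-\IND{C_{i,t}>\tau}$ from the rounds with $I_t=i$.
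\end{itemize}
We make both sequences infinite by also including every $t>T$. Whenever the counters are positive,
\begin{equation}\label{eq_index}
U_{i,\tau}(t)-\nu_{i,\tau}=B_X\big(N_{i,\tau}(t),t\big)+\lambda(\tau)\,B_Y\big(N_{i,0}(t),t\big).
\end{equation}

Each of $X$ and $Y$ is i.i.d., by Doob's optional skipping argument \cite{doob1953}. Indeed, consider the event that the $k$-th term is taken in round $t$ and the first $k-1$ terms lie in a given Borel set. It is determined by the history, and hence independent of the draw of round $t$. Summing over $t$ shows that the $k$-th term is independent of its predecessors and has the same law as the value computed from $(R_{i,1},C_{i,1})$. Thus, the following result applies to both sequences (see Section~\ref{app_counting} for the proof). We will not need any independence between different sequences.

\begin{proposition}\label{prop_counting}
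Let $Z_1,Z_2,\ldots$ be i.i.d.\ with mean zero and values in an interval of length $2$. Then:
\begin{enumerate}
\item[(a)] The expected number of $t\ge2$ such that $B_Z(s,t)<0$ for some $s\in[t-1]$ is at most $C_\alpha/2$.
\item[(b)] For $d>0$, the expected number of $s\in\N$ such that $B_Z(s,T)\ge d$ is at most $2(w+\sqrt{\pi w}+1)/d^2$.
\end{enumerate}
\end{proposition}

\subsection{Resource-censored Upper Confidence Bound}\label{sec_rcucb}

\RCUCB{} chooses $(t,\tmax)$ in the rounds $t\le n$. Afterwards it chooses a pair with the largest index $U_{i,\tau}(t)$, with any rule for ties. The following is Theorem~1 of \cite{bengs2023} with two strengthenings (see Section~\ref{app_theorem} for the proof).

\begin{theorem}\label{thm_main}
Let $\alpha>1$, $T\in\N$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. Then
\begin{equation}\label{eq_main}
\mathcal R_T^{\RCUCB}\le\sum_{(i,\tau)}\Delta_{i,\tau}\,u_{i,\tau}(T,\alpha)
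-\Prob(A_\varepsilon)\sum_{(i,\tau):\,\tau\ne\tmax}\Delta_{i,\tau}\,l_{i,\up(\tau)}(T,\alpha),
\end{equation}
where $\up(\tau)$ is the successor of $\tau$ in $\M$ and
\begin{align*}
u_{i,\tau}(T,\alpha)&=\frac{8\alpha(1+\lambda(\tau))^2\log(T)}{\Delta_{i,\tau}^2}+1+C_\alpha,
\qquad
l_{i,\tau}(T,\alpha)=\frac{\alpha\,\varepsilon\,\delta\log(T)}{H_{i,\tau}(\alpha)},\\
H_{i,\tau}(\alpha)&=\max_{(j,\tau')\in([n]\times\M)\setminus\{(i,\tau)\}}
\Big(\frac{8(1+\lambda(\tau')^2\alpha)}{\Delta_{i,\tau}-\Delta_{j,\tau'}}+1\Big)^2(\Delta_{i,\tau}-\Delta_{j,\tau'})^2,\\
A_\varepsilon&=\bigcap_{(i,\tau)\in[n]\times\M,\ t\in[T]}
\big\{\hat\nu_{i,\tau}(t)+(1-\varepsilon)\,\mathfrak c_{i,\tau}(t;\alpha)\ge\nu_{i,\tau}\ge\hat\nu_{i,\tau}(t)-\mathfrak c_{i,\tau}(t;\alpha)\big\}.
\end{align*}
Moreover, \eqref{eq_main} remains true with $\Prob(A_\varepsilon)$ replaced by $1$.
\end{theorem}

The last sentence is the first strengthening. The second is that we drop the assumption $(n|\M|-1)^{1-\delta}T^{2\delta}\le T$ made in \cite{bengs2023}. If two gaps coincide, the product in $H_{i,\tau}$ is understood with the denominator cancelled. The convention used for $A_\varepsilon$ in rounds where a counter is still zero does not matter.

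The proof establishes, for every sub-optimal pair, the two inequalities
\begin{equation}\label{eq_two}
\E(T_{i,\tau})\le u_{i,\tau}(T,\alpha)-\frac{w}{12}
\qquad\text{and, if }\tau\ne\tmax,\qquad
0\le l_{i,\up(\tau)}(T,\alpha)\le\frac{w}{72}.
\end{equation}

\begin{remark}
It matters that we bound $T_{i,\tau}$ itself. The proof in \cite{bengs2023} passes through the claim $\E(N_{i,\tau}(T+1))\le u_{i,\tau}(T,\alpha)$. This claim fails for large $T$ if the optimal pair is unique, $i=i^*$ and $\tau<\tau^*$. In that case $N_{i,\tau}(T+1)\ge T_{i^*,\tau^*}$, and the latter has expectation $T-O(\log T)$ by \eqref{eq_two}. Our argument treats these pairs like all others.
\end{remark}

\begin{remark}
The second sum in \eqref{eq_estimate} includes rounds with $\tau_s<\tau$, and if such a round is censored, the feedback does not reveal whether $C_{i,s}>\tau$. Theorem~\ref{thm_main} concerns the rule exactly as defined in \cite{bengs2023}. To make it computable from the feedback alone, one can restrict that sum to $\tau_s\ge\tau$ and replace $N_{i,0}$ by $N_{i,\tau}$ in \eqref{eq_estimate} and \eqref{eq_length}. The proof covers this variant as well, with $Y$ taken from the same rounds as $X$.
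\end{remark}

\section{Related Work}\label{sec_related}

The problem, the algorithm and the bound \eqref{eq_main} are due to Bengs and H\"ullermeier \cite{bengs2023}, whose lower bound on exploration draws on \cite{traca2021}. We know of no other proof of the theorem. Their paper also studies a zooming algorithm for a continuum of limits, which is a separate result that we do not treat.

Our probabilistic tools come from the \emph{classical MAB problem}. Attributing a sub-optimal pull to an index that is too low or too high is the usual UCB argument \cite{auer2002}. Geometric blocking, or peeling, is used in \cite[Section~2.2]{bubeck2010} and in \cite{bengs2023} to allow small exploration constants. Proposition~\ref{prop_counting}(a) uses the same device, but sums over the rounds before the blocks, which leaves a geometric series. Counting pulls by sample size is familiar from KL-UCB \cite{garivier2011}, and the role of optional skipping in it is explained in \cite{garivier2018}. Proposition~\ref{prop_counting}(b) is, up to an additive constant, Lemma~8.2 of \cite{lattimore2020}; we include its proof. Our contribution is to observe that the correction is uniformly small, and that this count, applied separately to the two terms of \eqref{eq_index}, absorbs it for all $\alpha>1$ and all $T$.

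In \emph{bandits with side observations} \cite{caron2012}, a pull also reveals the rewards of neighbouring arms, much as a pull here reveals the outcomes under smaller limits. The bounds there quantify the resulting gain through clique covers, whereas our proof makes no use of the additional samples. \emph{Resource allocation with censored feedback} is studied in \cite{verma2019,montanari2026}. In these works a budget is divided among several arms in each round, which leads to different algorithms and regret measures.

\section{Conclusion and Future Work}\label{sec_conclusion}

We have derived the regret bound of \RCUCB{} from two counting estimates for an i.i.d.\ sequence and the inequality $H_{i,\tau}(\alpha)\ge36$. The count uses only that a pair's own pulls increase its counters. Hence, the negative term in \eqref{eq_main} does not by itself certify a benefit from sharing observations between resource limits. For future work, it would be worthwhile to find a bound for \RCUCB{} that measures this benefit, which the experiments in \cite{bengs2023} suggest is substantial.

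\newpage
\appendix

\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section*{List of Symbols}

\begin{tabular}{l|l}
$\nu_{i,\tau}$, $\Delta_{i,\tau}$ & penalized expected gain and sub-optimality gap of $(i,\tau)$\\
$T_{i,\tau}$ & number of rounds in $[T]$ in which $(i,\tau)$ is chosen\\
$N_{i,\tau}(t)$ & number of pulls of arm $i$ before round $t$ with a limit of at least $\tau$\\
$U_{i,\tau}(t)$ & index of $(i,\tau)$ in round $t$\\
$X$, $Y$ & centered gain and censoring sequences of a pair (Section~\ref{sec_estimates})\\
$B_Z(s,t)$ & mean of $Z_1,\ldots,Z_s$ plus $\sqrt{2\alpha\log(t)/s}$\\
$w$ & $\alpha\log(T)$\\
$C_\alpha$ & $8\big(\frac{\alpha+1}{\alpha-1}\big)^2/\log\big(\frac{\alpha+1}{2}\big)$
\end{tabular}

\section{Proof of Proposition \ref{prop_counting}: Counting Bounds for an I.I.D.\ Sequence}\label{app_counting}

Write $S_s=Z_1+\cdots+Z_s$. For independent centered variables, each with values in an interval of length $2$, Hoeffding's maximal inequality (\cite{hoeffding1963}; see also Lemma~A.7 in \cite{cesa2006}) states that
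\begin{equation}\label{eq_hoeffding}
\Prob\Big(\max_{1\le s\le m}S_s\ge x\Big)\le\exp\Big(-\frac{x^2}{2m}\Big)\qquad\text{for all real }m\ge1,\ x\ge0 .
\end{equation}
The same holds for $-S_s$.

\begin{proof}[Proof of (a)]
Let $q=\sqrt\alpha$, and group the sample sizes into the blocks $q^k\le s<q^{k+1}$ for $k=0,1,\ldots$. If $B_Z(s,t)<0$ for some $s\le t-1$ in block $k$, then $t\ge q^k+1$ and
\[
\max_{1\le s\le q^{k+1}}(-S_s)\ge\sqrt{2\alpha q^k\log(t)} .
\]
By \eqref{eq_hoeffding}, this has probability at most $t^{-\alpha/q}=t^{-q}$. Comparing each sum with an integral, we bound the expectation in (a) by
\[
\sum_{k\ge0}\ \sum_{t\ge q^k+1}t^{-q}
\le\sum_{k\ge0}\frac{q^{-k(q-1)}}{q-1}
\le\frac{1}{q-1}\Big(1+\frac{1}{(q-1)\log(q)}\Big)
\le\frac{\alpha+1}{(q-1)^2\log(q)},
\]
where the last step uses $(q-1)\log(q)\le q^2=\alpha$. The right-hand side is at most $C_\alpha/2$, because
\[
(q-1)^2=\frac{(\alpha-1)^2}{(q+1)^2}\ge\frac{(\alpha-1)^2}{2(\alpha+1)}
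\qquad\text{and}\qquad
\log(q)\ge\frac12\log\Big(\frac{\alpha+1}{2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $z=\sqrt{2w}$ and $x_+=\max\{x,0\}$. The inequality $B_Z(s,T)\ge d$ means $S_s\ge\sqrt s\,(d\sqrt s-z)$. By \eqref{eq_hoeffding}, its probability is at most $\exp(-(d\sqrt s-z)_+^2/2)$, which is non-increasing in $s$. Bounding the sum over $s\in\N$ by the integral over $(0,\infty)$ and substituting $r=d\sqrt s$, we find that the expectation in (b) is at most
\[
\frac{2}{d^2}\int_0^\infty r\,e^{-(r-z)_+^2/2}\,\mathrm dr
=\frac{2}{d^2}\Big(\frac{z^2}{2}+\int_0^\infty(z+y)\,e^{-y^2/2}\,\mathrm dy\Big)
=\frac{2}{d^2}\big(w+\sqrt{\pi w}+1\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm_main}: Regret Bound of \RCUCB}\label{app_theorem}

\begin{proof}
Fix a sub-optimal pair $(i,\tau)$ and put $d=\Delta_{i,\tau}/(1+\lambda(\tau))$. Then $0<d\le2$ by \eqref{eq_gap}, and
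\[
u_{i,\tau}(T,\alpha)=1+C_\alpha+8w/d^2 .
\]
We prove the two inequalities in \eqref{eq_two} in turn.

\medskip
\noindent\textbf{First part: Number of pulls}

\noindent The pair is chosen at most once in the first $n$ rounds. In a round $t>n$, all counters lie in $[t-1]$. If the pair is chosen in such a round, then $U_{i,\tau}(t)\ge U_{i^*,\tau^*}(t)$, so one of the following holds.
\begin{itemize}
\item $U_{i^*,\tau^*}(t)<\nu^*$. By \eqref{eq_index}, one of the two sequences $Z$ of the optimal pair has $B_Z(s,t)<0$ for some $s\in[t-1]$. By Proposition~\ref{prop_counting}(a), the expected number of these rounds is at most $C_\alpha$.

\item $U_{i,\tau}(t)\ge\nu^*=\nu_{i,\tau}+(1+\lambda(\tau))\,d$. By \eqref{eq_index} and $t\le T$, the sequences of $(i,\tau)$ satisfy
\[
B_X\big(N_{i,\tau}(t),T\big)\ge d\qquad\text{or}\qquad B_Y\big(N_{i,0}(t),T\big)\ge d .
\]
Every choice of $(i,\tau)$ increases both counters, so neither counter has the same value at two such choices. The number of these rounds is therefore at most $|\{s:B_X(s,T)\ge d\}|+|\{s:B_Y(s,T)\ge d\}|$, and Proposition~\ref{prop_counting}(b) applies to each term.
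\end{itemize}
Altogether,
\begin{equation}\label{eq_pulls}
\E(T_{i,\tau})\le1+C_\alpha+4\big(w+\sqrt{\pi w}+1\big)/d^2 .
\end{equation}
If $w\ge6$, then $\sqrt{\pi w}\le3w/4$ and $1\le w/6$, and \eqref{eq_pulls} gives
\begin{equation}\label{eq_slack}
\E(T_{i,\tau})\le1+C_\alpha+\Big(8-\frac13\Big)\frac{w}{d^2}.
\end{equation}
If $w<6$, then \eqref{eq_slack} holds simply because $T\le1+C_\alpha$. This is clear for $T=1$. For $T\ge2$ we have $\alpha<6/\log(2)<9$, and the inequalities $\log(\frac{\alpha+1}{2})\le\frac{\alpha-1}{2}$ and $\log(\frac{\alpha+1}{\alpha-1})=2\operatorname{artanh}(\frac1\alpha)\ge\frac2\alpha$ yield
\[
C_\alpha\ge\frac{16}{\alpha+1}\Big(\frac{\alpha+1}{\alpha-1}\Big)^3\ge e^{6/\alpha}>T .
\]
Since $d\le2$, we obtain from \eqref{eq_slack} that $\E(T_{i,\tau})\le u_{i,\tau}(T,\alpha)-w/12$.

\medskip
\noindent\textbf{Second part: Size of the correction}

\noindent Let $\tau\ne\tmax$. With the denominator cancelled, each term of the maximum defining $H_{i,\up(\tau)}(\alpha)$ reads
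\[
\big(8+8\alpha\lambda(\tau')^2+\Delta_{i,\up(\tau)}-\Delta_{j,\tau'}\big)^2 .
\]
By \eqref{eq_gap}, $\Delta_{j,\tau'}\le2+\lambda(\tau')^2$, so the bracket is at least $6$. Hence $H_{i,\up(\tau)}(\alpha)\ge36$, and $\varepsilon\delta<1/2$ gives $0\le l_{i,\up(\tau)}(T,\alpha)\le w/72$.

\medskip
\noindent Thus, $\E(T_{i,\tau})\le u_{i,\tau}(T,\alpha)$ for every sub-optimal pair, and $\E(T_{i,\tau})\le u_{i,\tau}(T,\alpha)-l_{i,\up(\tau)}(T,\alpha)$ if $\tau\ne\tmax$. Inserting these bounds into \eqref{eq_decomp} proves \eqref{eq_main} with $1$ in place of $\Prob(A_\varepsilon)$. As the subtracted sum is non-negative and $\Prob(A_\varepsilon)\le1$, the bound \eqref{eq_main} follows.
\end{proof}

\end{document}
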